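\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bb}{\bm{b}}
\newcommand{\vv}{\bm{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Arn}{\operatorname{Arn}_k(x^{1/2};M,\bb)}

\begin{document}

\title{A Sharp $N^{1/4}$ Lower Bound for the Arnoldi Square Root of the Rotne--Prager--Yamakawa Matrix of a Random Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brownian displacements in a suspension are computed as $M^{1/2}\bb$, where $M$ is the mobility matrix and $\bb$ is Gaussian. Adler, Hu, Pan and Xue bounded the Arnoldi error for this product, asked for a sharper dependence on the largest singular value, and observed slowly growing iteration counts when $\bb$ is a uniform force. We determine how far such results can be improved for the free-space Rotne--Prager--Yamakawa matrix of $N$ equal spheres, in exact arithmetic. If the gaps between the spheres are bounded below, then $O(N^{1/4}\log^{3/4}(1/\epsilon))$ iterations give relative error $\epsilon$. Our main result is a matching lower bound in $N$. For a randomly perturbed cubic lattice at fixed concentration and Gaussian $\bb$, with probability tending to one, every vector in the Krylov space of dimension $cN^{1/4}$ has relative error at least a positive constant. In this model the iteration count is therefore $\Theta(N^{1/4})$ for every sufficiently small fixed tolerance, whereas it stays bounded for a uniform force. We also show that the exponent of the subsequent superlinear convergence is sharp up to a factor $\log N$.
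\end{abstract}

\section{Introduction}

If $M$ is symmetric positive definite (SPD) and $\bb$ is a standard Gaussian vector, then $M^{1/2}\bb$ is Gaussian with covariance $M$. A Brownian dynamics simulation of $N$ particles needs such a vector at every time step. There $M$ is the dense $3N\times3N$ mobility matrix, most often in the Rotne--Prager--Yamakawa (RPY) approximation \cite{RP,Yam}. Fast summation applies $M$ in nearly linear time, so the main question is how many products are needed.

Fixman \cite{Fix} approximated the square root by Chebyshev polynomials, and Ando et al.\ \cite{ACSS} used the Lanczos process, which is the Arnoldi process for symmetric matrices. The standard analysis gives a count proportional to the square root of the condition number \cite{JLH}. At fixed concentration this is of order $N^{1/3}$. Banchio and Brady \cite{BB} report a total cost of order $N^{1.25}\log N$ in a related setting, and Fiore et al.\ \cite{FBDS} quote counts between $N^{0.25}$ and $N^{0.5}$. We know of no earlier proof that the count must grow with $N$. A large condition number does not imply this, because Krylov methods adapt to the spectrum and to $\bb$.

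General error bounds are obtained from shifted linear systems in \cite{FGS,CGMM,Ams}. Adler, Hu, Pan and Xue \cite{AHPX} extend this approach to non-Hermitian matrices, and in the Hermitian case replace the largest eigenvalue by an average of the leading ones. They leave open a sharper dependence on the largest singular value. For a learned mobility matrix, a randomly perturbed cubic lattice and a uniform force, they observe a cost close to $N\log N$. Schweitzer \cite{Sch} and Chen and Persson \cite{CP} compare the Lanczos error with the best error in the Krylov space, without determining the latter. Sharp results for conjugate gradients on prescribed spectra appear in \cite{BK,VY}.

Here we determine the iteration count for the RPY matrix. Put
\[
\theta:=(k^4/N)^{1/3}.
\]
When the gaps between the spheres are bounded below, the relative Arnoldi error after $k$ steps is at most $C\theta^{-1}e^{-c\theta}$ (Theorem~\ref{upper}). This follows from the classical removal of outlying eigenvalues \cite{AL}. Our main contribution is the converse, for a randomly perturbed cubic lattice, Gaussian $\bb$ and large $N$. With probability $1-O(1/N)$, the whole Krylov space is scarcely better than the multiples of $\bb$ until $k$ reaches order $N^{1/4}$ (Theorem~\ref{main}). For $N^{1/4}\le k\le cN$, the best error is at least $e^{-C\theta\log N}$ (Theorem~\ref{rate}).

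The lower bound concerns a physical matrix whose eigenvalues cannot be chosen, and a multiple eigenvalue costs a Krylov method only one step. We therefore prove both a Weyl law with remainder and a bound on eigenvalue spacing. The first uses Landau's trace argument \cite{Lan}. The second combines interlacing with a minor, familiar from random matrix theory \cite{NTV}, with a dilation in the spirit of Klopp's vector field method \cite{Klo}. We then control polynomials that are bounded on the spectrum; for equally spaced points, see \cite{CR,Rak}. A repeated reduction of the degree avoids any logarithmic loss in Theorem~\ref{main}.

Section~\ref{setup} describes the model. Section~\ref{bounds} proves the upper and lower bounds. Section~\ref{discussion} applies them to uniform forces and to sampling, and Section~\ref{conclusion} lists what remains open.

\section{Mobility matrices and Arnoldi iterations}\label{setup}

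Fix $a,\sigma>0$ with $a+\sigma<1/2$, and consider spheres of radius $a$ with centers $x_1,\dots,x_N\in\R^3$. The configuration is \emph{separated} if $|x_i-x_j|\ge d:=1-2\sigma>2a$ for $i\ne j$. It is a \emph{lattice configuration} if $N=L^3$ and $x_i$ is the center of the $i$-th unit cell of $[0,L]^3$ plus a displacement in $[-\sigma,\sigma]^3$. Lattice configurations are separated. In a \emph{random lattice}, the displacements are independent and have a common bounded density.

Positive constants $c,C$ may change from line to line. They depend only on $a$, $\sigma$ and the bound on the density. Arithmetic is exact.

With $\hat x=x/|x|$, let
\[
G(x)=\frac{I+\hat x\hat x^T}{8\pi|x|},\qquad
\Phi(x)=\frac{I-3\hat x\hat x^T}{4\pi|x|^3}.
\]
The RPY matrix for unit viscosity has the $3\times3$ blocks
\begin{equation}\label{rpy}
M_{ii}=\frac{I}{6\pi a},\qquad
M_{ij}=G(x_i-x_j)+\frac{a^2}{3}\Phi(x_i-x_j)\quad(i\ne j).
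\end{equation}
We denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_{3N}$ and set $s_j=\sqrt{\lambda_j}$.

We use the following known representation \cite{WMZS,FBDS}: for all $i,j$, the block $M_{ij}$ is the average of $G(x-y)$ over $x$ on the $i$-th sphere and $y$ on the $j$-th sphere. The Fourier transform of $G$ is $|\zeta|^{-2}P(\zeta)$, where $P(\zeta)=I-\hat\zeta\hat\zeta^T$. Let $V$ be the Hilbert space of divergence-free fields $u\in L^6(\R^3)^3$ with finite norm $\|\nabla u\|_{L^2}$. The functional $u\mapsto\int f\cdot u$ on $V$ is represented by $G*f$. Hence
\[
M=SS^*,
\]
where $S:V\to\R^{3N}$ lists the averages of a field over the $N$ spheres.

For a bounded set $\Omega$ and a scalar symbol $\varphi\ge0$, write $[\varphi]_\Omega$ for the compression of the Fourier multiplier $\varphi P$ to $L^2(\Omega)^3$. If $\varphi$ is integrable, then
\begin{equation}\label{trace}
\tr[\varphi]_\Omega=2|\Omega|(2\pi)^{-3}\int\varphi.
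\end{equation}
The restriction $R_\Omega:V\to L^2(\Omega)^3$ satisfies $R_\Omega R_\Omega^*=K_\Omega:=[|\zeta|^{-2}]_\Omega$.

For real $\bb\neq\bm0$, the Arnoldi process produces an orthonormal basis $Q_k$ of $\mathcal K_k=\operatorname{span}\{\bb,\dots,M^{k-1}\bb\}$ and the matrix $H_k=Q_k^TMQ_k$. Its approximation is
\[
\Arn=\|\bb\|Q_kH_k^{1/2}\bm e_1,
\]
which is exact once the process terminates. Our lower bounds concern the best relative error
\[
E_k:=\min_{\vv\in\mathcal K_k}\frac{\|M^{1/2}\bb-\vv\|}{\|M^{1/2}\bb\|}.
\]
They therefore also apply to Chebyshev, restarted and GMRES-type approximations.

\section{Error bounds}\label{bounds}

We first locate the eigenvalues of $M$ and derive the upper bound. We then prove the spacing and interpolation estimates that lead to the lower bounds.

\subsection{Eigenvalues of the mobility matrix}

Let $\tau_1^2\ge\tau_2^2\ge\cdots$ be the eigenvalues of $K:=K_{[0,1]^3}$.

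\begin{lemma}\label{compare}
For a separated configuration, $c\le\lambda_j\le C(N/j)^{2/3}$ for $1\le j\le3N$. For a lattice configuration, also $|s_j-L\tau_j|\le C$.
\end{lemma}

\begin{proof}
Let $D_1,\dots,D_N$ be either the balls of radius $a$ about the $x_i$ or, in the lattice case, the unit cells. Put $\Omega=\bigcup D_i$ and $J\bm f=\sum_if_i1_{D_i}$. The trace and Poincar\'e inequalities give
\[
\|u-(Su)_i\|_{L^2(D_i)}\le C\|\nabla u\|_{L^2(D_i)}.
\]
Summing the squares, we obtain
\begin{equation}\label{JS}
\|JS-R_\Omega\|\le C.
\end{equation}
Since $|D_1|^{-1/2}J$ is an isometry, $\bigl||D_1|^{1/2}s_j-\lambda_j(K_\Omega)^{1/2}\bigr|\le C$. For the cells, scaling gives $\lambda_j(K_\Omega)=L^2\tau_j^2$, which proves the second claim.

For the balls, use $K_\Omega\preceq\rho^{-2}I+[|\zeta|^{-2}1_{|\zeta|\le\rho}]_\Omega$. By \eqref{trace},
\[
\lambda_j(K_\Omega)\le\rho^{-2}+|\Omega|\rho/(\pi^2j).
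\]
The choice $\rho=(j/N)^{1/3}$ yields $\lambda_j\le C(N/j)^{2/3}$.

Finally, let $\chi$ be a smooth cutoff that equals one near $\{|x|\le a\}$ and is supported in $\{|x|<d/2\}$. The field
\[
u=\tfrac12\sum_i\operatorname{curl}\bigl(\chi(x-x_i)\,f_i\times(x-x_i)\bigr)
\]
lies in $V$ and satisfies $Su=\bm f$ and $\|u\|_V\le C\|\bm f\|$. Thus $\|\bm f\|^2=\langle u,S^*\bm f\rangle\le C\|\bm f\|\|S^*\bm f\|$, so $M\succeq cI$.
\end{proof}

\begin{lemma}\label{weyl}
We have $\tau_j=(3\pi^2j)^{-1/3}\bigl(1+O(j^{-1/21})\bigr)$.
\end{lemma}

\begin{proof}
Let $\Omega=[0,1]^3$, let $\rho$ be large, and set $Z=[1_{|\zeta|\le\rho}]_\Omega$. Then $0\preceq Z\preceq I$ and $\tr Z=\rho^3/(3\pi^2)$. The symbol $\Pi=1_{|\zeta|\le\rho}P$ takes values in orthogonal projections, so Plancherel's theorem gives
\[
\Delta:=\tr(Z-Z^2)=\frac1{2(2\pi)^6}\iint|\widehat{1_\Omega}(\eta)|^2\,\|\Pi(\zeta+\eta)-\Pi(\zeta)\|_F^2\,d\zeta\,d\eta.
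\]
The function $\Pi$ is bounded, with $L^1$ norm $O(\rho^3)$ and total variation $O(\rho^2)$. Hence the $\zeta$-integral is at most $C\rho^2\min(|\eta|,\rho)$. Since $|\widehat{1_\Omega}(\eta)|^2\le C\prod_{i=1}^3(1+\eta_i^2)^{-1}$, we get $\Delta\le C\rho^2\log\rho$.

Let $\mathcal N(A,t)$ count the eigenvalues of $A$ above $t$. For $x\in[0,1]$ and $0<t<1$, we have $|1_{x>t}-x|\le x(1-x)/\min(t,1-t)$. Therefore
\[
|\mathcal N(Z,t)-\tr Z|\le\Delta/\min(t,1-t).
\]
Put $\delta=\rho^{-1/7}$ and $K'=[|\zeta|^{-2}1_{|\zeta|\le\delta^2\rho}]_\Omega$, so that $\tr K'\le\delta^2\rho$. Comparison of the symbols gives
\[
\rho^{-2}Z\preceq K\preceq\rho^{-2}I+\delta^{-4}\rho^{-2}Z+K'.
\]
By Weyl's inequalities,
\begin{align*}
\mathcal N(K,(1-\delta)\rho^{-2})&\ge\tr Z-\Delta/\delta,\\
\mathcal N(K,(1+2\delta)\rho^{-2})&\le\mathcal N(Z,\delta^5)+\mathcal N(K',\delta\rho^{-2})\le\tr Z+\Delta/\delta^5+\delta\rho^3.
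\end{align*}
All error terms are $O(\delta\rho^3)$. Changing $\rho$ by a factor $1+O(\delta)$ shows that $\mathcal N(K,\rho^{-2})=\frac{\rho^3}{3\pi^2}(1+O(\rho^{-1/7}))$. Inverting this relation proves the lemma.
\end{proof}

Set $\mu=1/(3\pi a)$ and $\gamma_j=L(3\pi^2j)^{-1/3}$. By the two lemmas, there is a constant $C_1\ge\sqrt{\mu+1}$ such that every lattice configuration satisfies
\begin{equation}\label{location}
|s_j-\gamma_j|\le w(\gamma_j),\qquad w(s):=C_1\bigl(1+s(s/L)^{1/7}\bigr).
\end{equation}
For $1\le s<s'$, the real numbers $j$ with $\gamma_j\in[s,s')$ form a subinterval of $(0,3N)$ of length
\begin{equation}\label{count}
\frac N{3\pi^2}(s^{-3}-s'^{-3})\ge\frac{N(s'-s)}{\pi^2s'^4}.
\end{equation}

\begin{corollary}\label{window}
Put $Y_0=8C_1$. For a lattice configuration with $N$ large, every interval $[s,s']\subset[0,L^{1/8}]$ of length at least $Y_0$ contains at least $cN(s'-s)s'^{-4}\ge N^{1/2}$ of the $s_j$.
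\end{corollary}

\begin{proof}
We have $w\le2C_1$ on $[0,L^{1/8}]$. Thus $s_j\in[s,s']$ whenever $\gamma_j$ lies in the middle half of this interval. Apply \eqref{count}, noting that $Ns'^{-4}\ge N^{5/6}$.
\end{proof}

\subsection{An upper bound}

\begin{theorem}\label{upper}
Let $M$ be any SPD matrix of order at least $k$, and let $m=\lceil k/2\rceil$. Then
\[
\|M^{1/2}\bb-\Arn\|\le\frac{3\sqrt{\lambda_m}}k\exp\Bigl(-\frac{2k}5\sqrt{\lambda_{\min}/\lambda_m}\Bigr)\|\bb\|.
\]
For the RPY matrix of a separated configuration, this is at most $C\theta^{-1}e^{-c\theta}\|\bb\|$. In that case $CN^{1/4}\log^{3/4}(1/\epsilon)$ iterations give relative error at most $\epsilon\in(0,1/2]$ for every $\bb$.
\end{theorem}

\begin{proof}
The identity $\sqrt\lambda=\frac1\pi\int_0^\infty x^{-1/2}\bigl(1-\frac x{\lambda+x}\bigr)\,dx$ gives, as in \cite{FGS,CGMM,AHPX},
\[
M^{1/2}\bb-\Arn=-\frac1\pi\int_0^\infty x^{1/2}\bm\xi(x)\,dx.
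\]
Here $\bm\xi(x)=(M+xI)^{-1}\bb-\|\bb\|Q_k(H_k+xI)^{-1}\bm e_1$ is the conjugate gradient error for $M+xI$. By optimality in the energy norm,
\[
\|\bm\xi(x)\|\le(\lambda_{\min}+x)^{-1}\max_j|\phi(\lambda_j)|\,\|\bb\|
\]
for every polynomial $\phi$ of degree at most $k$ with $\phi(-x)=1$. With $T_m$ the Chebyshev polynomial, take
\[
\phi(\lambda)=\frac{T_m(1-2(\lambda-\lambda_{\min})/\lambda_m)}{T_m(1+2(x+\lambda_{\min})/\lambda_m)}\prod_{j<m}\frac{\lambda_j-\lambda}{\lambda_j+x}.
\]
If $x+\lambda_{\min}=\lambda_m\sinh^2t$, then $\max_j|\phi(\lambda_j)|\le1/\cosh(2mt)$. With $t_0=\operatorname{arsinh}\sqrt{\lambda_{\min}/\lambda_m}$, the error divided by $\|\bb\|$ is therefore at most
\[
\frac{2\sqrt{\lambda_m}}\pi\int_{t_0}^\infty\frac{\cosh t}{\cosh2mt}\,dt\le\frac{4\sqrt{\lambda_m}}{\pi(2m-1)}e^{-(2m-1)t_0}.
\]
Now use $2m-1\ge k/2$ and $\operatorname{arsinh}y\ge4y/5$ on $[0,1]$. For the RPY matrix, Lemma~\ref{compare} gives $\sqrt{\lambda_m}/k\le C/\theta$, $\lambda_{\min}\ge c$ and $\|\bb\|\le C\|M^{1/2}\bb\|$.
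\end{proof}

\subsection{Eigenvalue spacing and Gaussian weights}

From now on $N$ is assumed to be sufficiently large.

\begin{lemma}\label{spacing}
For a random lattice, with probability at least $1-C/N$,
\[
s_j-s_{j+3}\ge N^{-8}\qquad\text{whenever }j\le3N-3\text{ and }\lambda_j\ge\mu+1.
\]
\end{lemma}

\begin{proof}
We first show that each such eigenvalue is sensitive to some coordinate. Following \eqref{rpy}, write $M=(6\pi a)^{-1}I+M_G+M_\Phi$, where $M_G$ and $M_\Phi$ are homogeneous of degrees $-1$ and $-3$ in $X=(x_1,\dots,x_N)$.

Away from the origin, $\Phi$ is harmonic and is the kernel of the positive semidefinite multiplier $\hat\zeta\hat\zeta^T$. Evaluate the quadratic form of this multiplier on $\sum_if_i1_{B_i}/|B_i|$, where $B_i$ is the $i$-th ball. The off-diagonal terms are $f_i^T\Phi(x_i-x_j)f_j$ by the mean value property. The diagonal terms are $|f_i|^2/(3|B_i|)$ by rotational symmetry. Hence $M_\Phi\succeq-(12\pi a)^{-1}I$. For $t\ge1$, the inequality $1-t^{-2}\le2(t-1)$ then gives
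\[
t\bigl(M(tX)-\mu I\bigr)-\bigl(M(X)-\mu I\bigr)=-\frac{t-1}{6\pi a}I-(1-t^{-2})M_\Phi(X)\preceq0.
\]
The function $\lambda_j$ is locally Lipschitz, so it is differentiable almost everywhere. At such points the last display implies $X\cdot\nabla\lambda_j\le\mu-\lambda_j$. If $\lambda_j\ge\mu+1$, some partial derivative of $\lambda_j$ thus has modulus at least $\nu:=1/(3NL)$.

Now fix $j$ and one coordinate $t$ of particle $i$, and freeze all other coordinates. Let $\beta$ be the $j$-th eigenvalue of the matrix with particle $i$ deleted. It does not depend on $t$, and $\lambda_j\ge\beta\ge\lambda_{j+3}$ by interlacing. We claim that
\begin{equation}\label{sublevel}
\bigl|\{t:\ 0\le\lambda_j-\beta\le\delta,\ |\partial_t\lambda_j|\ge\nu\}\bigr|\le CN\delta/\nu^2.
\end{equation}

Since $\sum_{l\ne i}|x_i-x_l|^{-4}\le C$, the norms of $\partial_tM$ and $\partial_t^2M$ are at most $C$. The sum $\lambda_1+\dots+\lambda_j$ is the maximum of $\tr U^TMU$ over matrices $U$ with $j$ orthonormal columns. So, if $t_0$ is the midpoint of the range of $t$, the functions
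\[
\psi_j(t)=\lambda_1+\dots+\lambda_j+CN(t-t_0)^2\qquad(j\ge0)
\]
are convex and have slopes $O(N)$. The range of $t$ therefore splits into at most $CN/\nu$ intervals, on each of which the slope of $\psi_j+\psi_{j-1}$ varies by at most $\nu/2$. The same then holds for the slope of $\lambda_j=\psi_j-\psi_{j-1}$. If such an interval meets the set in \eqref{sublevel}, then $\lambda_j$ is monotone on it, with slope at least $\nu/2$ in modulus. It contributes length at most $2\delta/\nu$, which proves \eqref{sublevel}.

Integrate over the frozen coordinates, using independence and the bound on the density of $x_i$. Then sum over the at most $9N^2$ choices of $j$ and $t$. The probability that $\lambda_j-\lambda_{j+3}\le\delta$ for some $\lambda_j\ge\mu+1$ is at most $CN^6\delta$. Take $\delta=N^{-7}$ and use $s_1\le CL$.
\end{proof}

Let $\bb$ be standard Gaussian and independent of the configuration. Given $M$, its coordinates $g_1,\dots,g_{3N}$ in an orthonormal eigenbasis are independent standard Gaussians.

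\begin{lemma}\label{gauss}
For any separated configuration, the following hold with probability at least $1-C/N$:
\begin{enumerate}
\item[(a)] $|g_j|\ge N^{-2}$ for all $j$;
\item[(b)] $|\mathcal J|/2\le\sum_{j\in\mathcal J}g_j^2\le2|\mathcal J|$ for every set $\mathcal J$ of at least $N^{1/2}$ consecutive indices;
\item[(c)] for $N^{3/4}\le m\le3N$,
\[
\sum_{j\le m}\lambda_jg_j^2\le CN^{2/3}m^{1/3},\qquad\sum_{j>m}\lambda_j^2g_j^2\le CN^{4/3}m^{-1/3}.
\]
\end{enumerate}
In particular, $cN\le\|M^{1/2}\bb\|^2\le CN$.
\end{lemma}

\begin{proof}
The bounded Gaussian density, the usual Gaussian and chi-square tail bounds, and a union bound give (a), (b) and $\max_jg_j^2\le6\log N$. By Lemma~\ref{compare}, the indices $j\le2N^{1/2}$ contribute at most $CN^{5/6}\log N$ to the first sum in (c). By (b), every block $t<j\le2t$ with $t\ge N^{1/2}$ has $\sum g_j^2\le4t$. On this block $\lambda_j\le C(N/t)^{2/3}$. Summing over dyadic blocks proves (c).
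\end{proof}

Let $\mathcal G$ be the event on which the conclusions of Lemmas~\ref{spacing} and~\ref{gauss} both hold. The arguments below are deterministic on $\mathcal G$, so the polynomials in them may depend on $M$ and $\bb$.

\subsection{Polynomials bounded on the spectrum}

\begin{lemma}\label{lagrange}
Let $h>0$ and $0<\eta\le1$, and let $q\ge1$ be an integer. Suppose that $y_1<\dots<y_n$ satisfy $hi\le y_i\le h(i+q)$ and $y_{i+1}-y_i\ge h\eta$. Then the Lagrange basis polynomials for the nodes $y_i^2$ satisfy
\[
|\ell_i(\lambda)|\le2\Bigl(\frac{2i(i+2q)}\eta\Bigr)^{2q}e^{\pi\sqrt{|\lambda|}/h}\qquad(\lambda\in\mathbb C).
\]
\end{lemma}

\begin{proof}
Rescale to $h=1$, and write
\[
\ell_i(\lambda)=\prod_{m\ne i}\frac{1-\lambda/y_m^2}{1-y_i^2/y_m^2}.
\]
The numerator is at most $\prod_{m\ge1}(1+|\lambda|/m^2)\le e^{\pi\sqrt{|\lambda|}}$ in modulus. For the denominator we use
\[
\prod_{m<i}\Bigl(\frac{i^2}{m^2}-1\Bigr)=\frac12\binom{2i}i,\qquad
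\prod_{m>i}\Bigl(1-\frac{i^2}{m^2}\Bigr)=\binom{2i}i^{-1}.
\]
A factor with $m<i-q$ has modulus at least $i^2/(m+q)^2-1$, so these factors contribute at least $\frac12i^{-2q}\binom{2i}i$. A factor with $m>i+q$ is at least $1-(i+q)^2/m^2$, so these contribute at least $\binom{2i+2q}{i+q}^{-1}\ge4^{-q}\binom{2i}i^{-1}$. At most $2q$ factors remain, each of modulus at least $|y_m-y_i|/y_m\ge\eta/(i+2q)$. Multiplying the three estimates proves the claim.
\end{proof}

Call a pair $(n,Y)$ \emph{admissible} if $n\ge2$ is an integer, $Y\ge Y_0$ and $nY^3\le c_0N$. Here $c_0\le1/500$ is fixed so small that admissibility implies $w(2Y)\le Y/4$. Write
\[
\|p\|_Y:=\max\{|p(\lambda_j)|:s_j\le3Y\}.
\]

\begin{lemma}\label{sampling}
On $\mathcal G$, if $(n,Y)$ is admissible and $\deg p<n$, then for all $\lambda\in\mathbb C$,
\[
|p(\lambda)|\le e^{B+\pi n\sqrt{|\lambda|}/Y}\|p\|_Y,\qquad
B:=C\Bigl(1+\frac nY+n(Y/L)^{1/7}\Bigr)\log N.
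\]
\end{lemma}

\begin{proof}
Put $h=Y/n$ and $W=w(2Y)$. The disjoint intervals $[hi+2W,\,hi+h+2W)$, $1\le i\le n$, lie in $[1,2Y]$. Since $Nh/(\pi^2(2Y)^4)\ge3$, each contains a $\gamma_j$ with $3\mid j$, by \eqref{count}. Let $y_i$ be the corresponding $s_j$. By \eqref{location},
\[
hi+W\le y_i\le hi+h+3W\le3Y.
\]
As $W^2\ge\mu+1$, Lemma~\ref{spacing} gives $y_{i+1}-y_i\ge N^{-8}\ge hN^{-9}$. Interpolate $p$ at the $y_i^2$, and apply Lemma~\ref{lagrange} with $\eta=N^{-9}$ and $q=\lceil1+3W/h\rceil\le n+2$. The resulting factor is $e^{Cq\log N}\le e^B$.
\end{proof}

The loss $e^B$ is large, but $B$ is much smaller than $n$ in the range of interest. This lets us discard most Taylor coefficients of $p$ and then repeat the argument on a shorter interval.

\begin{lemma}\label{reduce}
Assume $\mathcal G$. Let $(n,Y)$ be admissible, with $L^{1/10}<Y\le L^{3/4}$ and $Y/n\le L^{1/20}$. Let $\deg p<n$ and $\|p\|_Y\le N^3$. Then there are an admissible pair $(n_*,Y_*)$ and a polynomial $p_*$ of degree less than $n_*$ such that
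\[
\frac{L^{1/15}}{40}\le Y_*\le L^{1/10},\qquad
40^{-20}\,\frac Yn\le\frac{Y_*}{n_*}\le\frac Yn,
\]
and $|p(\lambda)-p_*(\lambda)|\le20e^{-n_*}$ for $|\lambda|\le9Y_*^2$.
\end{lemma}

\begin{proof}
We describe one step, assuming only $\|p\|_Y\le N^4$. Set
\[
h=Y/n,\qquad n'=\lceil nL^{-1/30}\rceil,\qquad Y'=hn'/40.
\]
The hypotheses give $n\ge L^{1/20}$ and $(Y/L)^{1/7}\le L^{-1/28}$. Hence $B+5\log N\le n'$ for large $N$.

Write $p(\lambda)=\sum p_m\lambda^m$. Lemma~\ref{sampling} and Cauchy's estimate on the circle $|\lambda|=(2mh/\pi)^2$ give
\[
|p_m|\le N^4e^B\Bigl(\frac{e\pi}{2mh}\Bigr)^{2m}.
\]
Let $\tilde p=\sum_{m<n'}p_m\lambda^m$. Since $3e\pi/80<1/e$, for $|\lambda|\le9Y'^2$ we have
\[
|p(\lambda)-\tilde p(\lambda)|\le N^4e^B\sum_{m\ge n'}e^{-2m}\le e^{-n'}.
\]
The pair $(n',Y')$ is admissible. Moreover,
\[
YL^{-1/30}/40\le Y'\le YL^{-1/30},\qquad Y'/n'=h/40,\qquad\|\tilde p\|_{Y'}\le\|p\|_Y+1.
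\]
Repeat the step until $Y\le L^{1/10}$. At most $20$ steps are needed, because $3/4-20/30<1/10$. Adding the truncation errors finishes the proof.
\end{proof}

The next lemma is the key estimate: a polynomial of low degree that produces a vector of ordinary size is nearly constant on the bulk of the spectrum.

\begin{lemma}\label{flat}
Let $\omega>0$ be sufficiently small and $N\ge N_0(\omega)$. On $\mathcal G$, every polynomial with $\deg p<\omega N^{1/4}$ and $\|p(M)\bb\|\le\sqrt N$ satisfies
\[
|p(\lambda)-p(0)|\le C\omega^{1/2}|\lambda|\qquad\text{for }|\lambda|\le c\,\omega^{-2}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{gauss}(a), $|p(\lambda_j)|\le N^3$ for all $j$. Apply Lemma~\ref{reduce} with $n=\lceil\omega N^{1/4}\rceil$ and $Y=N^{1/4}$. Then $h:=Y_*/n_*$ lies in $[c/\omega,1/\omega]$, and $|p-p_*|\le1$ on the disk $|\lambda|\le9Y_*^2$. We take $\omega$ so small that $h\ge10Y_0$.

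Consider the intervals
\[
[hi,\,h(i+\tfrac12)]\quad(1\le i\le n_*),\qquad
[(2r-1)h/10,\,2rh/10]\quad(1\le r\le4).
\]
They lie in $[0,2Y_*]\subset[0,L^{1/8}]$. If one of them has right endpoint $s'$, then the $s_j$ in it carry weight $\sum g_j^2\ge cNh\,s'^{-4}$, by Corollary~\ref{window} and Lemma~\ref{gauss}(b). Since $\sum_j|p(\lambda_j)|^2g_j^2\le N$, one of these $s_j$ has $|p(\lambda_j)|\le Ch^{-1/2}s'^2$. We thus find points $y_i$ and $t_r$ in the respective intervals with
\[
|p_*(y_i^2)|\le Ch^{3/2}i^2,\qquad|p_*(t_r^2)|\le Ch^{3/2}.
\]

Interpolate $p_*$ at the $n_*+4$ nodes $y_i^2$ and $t_r^2$, and let $|\lambda|\le h^2$. By Lemma~\ref{lagrange} with $q=1$ and $\eta=1/2$, the basis polynomial of $y_i^2$ has modulus
\[
|\ell_i(\lambda)|\prod_{r=1}^4\frac{|\lambda-t_r^2|}{y_i^2-t_r^2}\le Ci^4\Bigl(\frac2{i^2-0.64}\Bigr)^4\le Ci^{-4}.
\]
The basis polynomial of $t_r^2$ has modulus at most
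\[
C\prod_{i\ge1}\frac{1+i^{-2}}{1-0.64\,i^{-2}}\le C.
\]
Since $\sum i^{-2}$ converges, $|p|\le|p_*|+1\le Ch^{3/2}$ on the disk $|\lambda|\le h^2$. The Schwarz lemma now gives $|p(\lambda)-p(0)|\le Ch^{-1/2}|\lambda|$ on this disk.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{main}
There are constants $\omega_0,\epsilon_0>0$ with the following property. Let $M$ be the RPY matrix of a random lattice, and let $\bb$ be an independent standard Gaussian vector. For $0<\omega\le\omega_0$ and $N\ge N_0(\omega)$, with probability at least $1-C/N$,
\[
E_k\ge E_1-C\omega^{1/4}\ge\epsilon_0\qquad\text{for all }k\le\omega N^{1/4}.
\]
Consequently, for each fixed $\epsilon\in(0,\epsilon_0)$, the number of Arnoldi iterations needed for relative error $\epsilon$ is $\Theta(N^{1/4})$ with probability tending to one.
\end{theorem}

\begin{proof}
Assume $\mathcal G$. Let $\vv=p(M)\bb$, with $\deg p<k$, be the orthogonal projection of $M^{1/2}\bb$ onto $\mathcal K_k$. Then $\|\vv\|\le C\sqrt N$. Put $\alpha=p(0)$ and $m=\lceil\omega^{3/2}N\rceil$, and let $\mathcal P$ project onto the eigenvectors with indices $j>m$. Their eigenvalues are at most $C/\omega$, so for small $\omega$ they lie in the range of Lemma~\ref{flat}. Together with Lemma~\ref{gauss}(c), that lemma gives
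\[
\|\mathcal P(\vv-\alpha\bb)\|\le C\omega^{1/2}\|\mathcal PM\bb\|\le C\omega^{1/4}\sqrt N.
\]
Since $\|\mathcal P\bb\|^2\ge N$, it follows that $|\alpha|\le C$. Lemma~\ref{gauss}(b,c) then yields
\[
\|(I-\mathcal P)(M^{1/2}\bb-\alpha\bb)\|\le C\omega^{1/4}\sqrt N.
\]
Adding these estimates, we obtain
\[
\|M^{1/2}\bb-\alpha\bb\|\le\|M^{1/2}\bb-\vv\|+C\omega^{1/4}\sqrt N.
\]
Division by $\|M^{1/2}\bb\|\ge c\sqrt N$ gives $E_1\le E_k+C\omega^{1/4}$.

By Corollary~\ref{window} and Lemma~\ref{gauss}(b), the $s_j$ in each of the intervals
\begin{equation}\label{two}
I_1=[Y_0,2Y_0],\qquad I_2=[20Y_0,21Y_0]
\end{equation}
carry weight $\sum g_j^2\ge cN$. Every scalar has distance at least $9Y_0$ from one of these intervals, so $E_1\ge c$. Choosing $\omega_0$ small proves the lower bound. Theorem~\ref{upper} supplies the matching upper bound.
\end{proof}

Beyond the threshold, Theorem~\ref{upper} gives superlinear convergence. To bound its rate from below we square the approximating polynomial, a device also used in \cite{Ams}.

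\begin{theorem}\label{rate}
Let $N$ be large, and let $\bb$ be standard Gaussian and independent of the configuration.
\begin{enumerate}
\item[(i)] For a random lattice, with probability at least $1-C/N$, we have $E_k\ge e^{-C\theta\log N}$ for all $N^{1/4}\le k\le cN$.
\item[(ii)] For each $k$ in this range there is a separated configuration for which $E_k\ge N^{-C}e^{-C\theta}$ with probability at least $1-C/N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume the conclusions of Lemma~\ref{gauss}. Since $\theta\ge1$, we may suppose that $E_k\le N^{-3}$. Let the real polynomial $p$ of degree less than $k$ attain $E_k$. Then $|p(\lambda_j)-s_j|\le N^3E_k$ for all $j$. The polynomial $\phi(\lambda)=p(\lambda)^2-\lambda$ has degree less than $n:=2k$ and satisfies
\begin{equation}\label{square}
\phi(-1)\ge1,\qquad\max_j|\phi(\lambda_j)|\le N^4E_k.
\end{equation}

(i) Assume $\mathcal G$, and put $Y=(c_0N/n)^{1/3}$. The pair $(n,Y)$ is admissible, $Y\le L^{3/4}$, and $\theta\le n/Y\le C\theta$. If $Y\le L^{1/10}$, then $(Y/L)^{1/7}\le1/Y$. Lemma~\ref{sampling} at $\lambda=-1$ then gives $1\le e^{C\theta\log N}N^4E_k$.

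Otherwise, apply Lemma~\ref{reduce} to $\phi$, and then Lemma~\ref{sampling} to $\phi_*$ and $(n_*,Y_*)$. This gives
\[
1-20e^{-n_*}\le e^{C\theta\log N}\bigl(N^4E_k+20e^{-n_*}\bigr).
\]
Since $n_*\ge\theta L^{1/15}/40$, the two terms containing $e^{-n_*}$ total at most $1/2$. The claim follows in both cases.

(ii) Form $n$ cubic lattices of unit spacing, each with $m^3$ particles, where $m=\lfloor(N/n)^{1/3}\rfloor$ is large. By Lemma~\ref{compare}, each has largest eigenvalue at least $\mu+4c^2m^2$. Under dilation this eigenvalue varies continuously and tends to $1/(6\pi a)<\mu$. With $h=cm/n$, we can therefore give the $i$-th lattice the eigenvalue $\mu+h^2(i+\frac14)^2$.

Place the lattices and the leftover particles sufficiently far apart. The full matrix then has eigenvalues $\mu+y_i^2$ with $hi\le y_i\le h(i+\frac12)$. Interpolate $\phi(\mu+\cdot)$ at the $y_i^2$. Lemma~\ref{lagrange} with $q=1$ and $\eta=1/2$, together with \eqref{square}, gives
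\[
1\le Cn^5e^{\pi\sqrt{\mu+1}/h}N^4E_k.
\]
Since $1/h\le C\theta$, the proof is complete.
\end{proof}

\section{Practical application and discussion}\label{discussion}

\subsection{Uniform forces}

In the suspension experiment of \cite{AHPX}, the count rises only from $10$ to $21$ as $N$ goes from $20^3$ to $100^3$. The vector $\bb$ there is a uniform gravitational force. In the RPY model, this vector is exceptionally easy.

\begin{corollary}\label{uniform}
For a lattice configuration and a vector $\bb$ that assigns the same nonzero force to every particle,
\[
\|M^{1/2}\bb-\Arn\|\le Ck^{-4/3}\|M^{1/2}\bb\|,
\]
with $C$ independent of $N$.
\end{corollary}

\begin{proof}
Use \eqref{JS} with $\Omega=[0,L]^3$. The field $J\bb$ is constant on $\Omega$, so scaling gives $\|R_\Omega^*J\bb\|\ge cL\|\bb\|$. Hence
\[
\|M^{1/2}\bb\|=\|(JS)^*J\bb\|\ge(cL-C)\|\bb\|.
\]
Together with $M\succeq cI$, this gives $\|M^{1/2}\bb\|\ge cL\|\bb\|$. Now apply Theorem~\ref{upper} and $\theta L=k^{4/3}$.
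\end{proof}

Thus a test with a uniform force cannot reveal the growth that occurs for Brownian displacements.

\subsection{Gaussian sampling}

A simulation needs only a vector with the correct distribution, which need not be close to $M^{1/2}\bb$. This freedom does not remove the lower bound.

\begin{corollary}\label{tv}
In the setting of Theorem~\ref{main}, let $k\le cN^{1/4}$ with $c$ sufficiently small. Let $\vv\in\mathcal K_k$ be chosen by any measurable rule, possibly using additional randomness. Then the total variation distance between the laws of $(M,\vv)$ and $(M,M^{1/2}\bb)$ tends to one as $N\to\infty$.
\end{corollary}

\begin{proof}
For $i=1,2$, let $\mathcal P_i$ project onto the eigenvectors with $s_j$ in the interval $I_i$ of \eqref{two}. Put $F_i(\vv)=\|\mathcal P_i\vv\|/\sqrt{\operatorname{rank}\mathcal P_i}$. On $\mathcal G$, Lemma~\ref{gauss} shows that $M^{1/2}\bb$ passes the test
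\[
\|\vv\|\le C\sqrt N,\qquad F_1(\vv)<3Y_0,\qquad F_2(\vv)>14Y_0.
\]
Suppose that $\mathcal G$ holds and that $\vv=p(M)\bb$, with $\deg p<k$, meets the first two conditions. For small $c$, Lemma~\ref{flat} gives $|p(s^2)-p(0)|\le Y_0$ on $I_1\cup I_2$. Lemma~\ref{gauss}(b) gives first $|p(0)|\le(3\sqrt2+1)Y_0$, and then $F_2(\vv)\le\sqrt2(3\sqrt2+2)Y_0<9Y_0$. So $\vv$ fails the test on $\mathcal G$, whose probability tends to one.
\end{proof}

\begin{remark}
The lower bounds concern the space generated by $M$ and a single vector $\bb$. They do not restrict block methods, preconditioned samplers, or the splitting of $M$ in \cite{FBDS}. They are also asymptotic: we have not optimized the constants, and the proofs do not predict counts at practical values of $N$.
\end{remark}

\section{Concluding remarks}\label{conclusion}

For the RPY matrix of a random lattice and a Gaussian vector, the Arnoldi approximation of the square root takes $\Theta(N^{1/4})$ iterations at every sufficiently small fixed tolerance. No other choice from the same Krylov space improves this order. Hence no refinement of the estimates in \cite{AHPX} can give a nearly linear cost for this problem, although the count is bounded for a uniform force.

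Two questions remain. On the random lattice, our upper and lower bounds on the superlinear rate differ by a factor $\log N$ in the exponent. We have also not treated the exact many-body mobility matrix or the learned approximation used in \cite{AHPX}. For those matrices, moving one particle changes more than one block row and column, so Lemma~\ref{spacing} would need a new argument.

\end{document}
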